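# A Converse Barrier Theorem for Safe Online Learning in Systems with Three Unactuated Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters that learn online usually start from a Control Barrier Function (CBF) that is assumed to be valid for the unknown plant. In this article, we give conditions under which that assumption is necessary. We consider control-affine plants with bounded inputs and speeds, whose model at each state lies in a known compact, smoothly connected set. We ask for guarantees that keep a small clearance from the constraints, tolerate a small error in every state equation, and hold whatever the regularity bound on the plant. If at least three state coordinates are not directly driven by the input, each initial state obeys a zero–one law. Either all candidate models share a strict, possibly nonsmooth CBF that is positive at that state, or every learning controller fails with probability arbitrarily close to one on a plant drawn from a finite family of smooth, time-invariant plants. In the first case, a filter that uses exact state samples is safe for all time, with no prior data and no regularity bound. In the second, the controller may know the family, randomize, and observe the dynamics exactly along its path. The law is false with only two unactuated coordinates. With three, controllers with a fixed update rate and no regularity bound can guarantee exactly the initial states that robust control can. For convex model sets, the same is true of all learning controllers.

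## I. Introduction

### A. Motivation & Key Idea

A controller that learns on a real system must respect the constraints while it gathers its data. Castañeda et al. [1] identify this as an open problem and propose a Gaussian Process (GP) filter that tests a safe input direction whenever its uncertainty about that direction becomes critical. Their guarantee starts from a function that is assumed to be a CBF for the true plant. Since the true plant is unknown, this function has to work for every plant that the designer considers possible. In return, the safe set depends neither on the kernel nor on the bound on the Reproducing Kernel Hilbert Space (RKHS) norm of the model error.

Could a better learner give such a guarantee without a shared CBF? There are reasons to expect so. A learner can measure, remember and randomize, and it faces a fixed smooth vector field, which cannot react to it. Indeed, there are systems with no shared CBF in which every candidate plant could be kept safe if it were known (Section VI-B).

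We show that the answer is no when three coordinates are unactuated and the guarantee must tolerate small model errors. The key idea is that a fixed vector field can play a feedback strategy. An arbitrarily small model error holds the unactuated coordinates on a thin track. The track branches according to the remaining coordinates, so the position on the track records what the controller has done. In three dimensions, the whole decision tree of an opponent can be laid out in this way without crossings.

A smooth plant must hesitate between two branches at some states, and a controller that knew those states could exploit them. We therefore choose them at random and make the junctions so short that the learner finds out too late.

### B. Related Work

Several methods give sufficient conditions for safe online learning with a known CBF. Lederer et al. [2] exclude Zeno behavior and treat sampled data when the input gain has a known sign. Capone et al. [3] need no initial safe direction, but use a known RKHS norm bound. Mesbah and Verginis [4] use known Lipschitz bounds. Converse barrier theorems [5], [6] start from a given robustly safe system and do not involve a controller that learns.

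Hamilton–Jacobi methods for safe learning treat the model error as an adversarial disturbance [7], which gives a sufficient condition. The underlying games, their discriminating and leadership kernels, and their time discretizations are classical [8]–[10]. Our Lemma 1 and the first half of Lemma 2 are versions of those arguments.

The closest precedent for our characterization is due to Kryazhimskii [11] and Serkov [12]. They consider disturbances that are functions of *time* and lie in an unknown compact set, and show that strategies with memory attain the value of nonanticipative strategies. Our converse concerns time-invariant plants chosen independently of the learner, and its truth depends on the dimension.

Among recent studies of the limits of safe learning, Yang et al. [13] examine the growth of the safe region under a fixed Lipschitz bound, and Saligrama [14] proves regret lower bounds for uniformly safe policies. Huang et al. [15] note that finite data cannot confirm a declared Lipschitz bound. To our knowledge, no earlier result derives a CBF from the success of an arbitrary learning controller.

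We borrow three further ideas. Identifying a control-affine model from $m+1$ short probes is used in myopic control [16]. General position of curves was used by Coron [17] to turn open-loop controls into continuous feedback. The unavoidable hesitation of a continuous switch is Lamport's Buridan principle [18].

### C. Contributions

We work with bounded inputs and a compact, smoothly connected set of local models (Assumption 1). Guarantees must keep some positive clearance and tolerate some positive error in every state equation. Items 2–4 also require three unactuated coordinates (Assumption 2).

1. Given a strict CBF common to all candidate models, a filter with exact state samples is safe for all time. It needs no data, initial safe direction or regularity bound (Theorem 1).
2. Without such a CBF, every learner fails with probability arbitrarily close to one on some finite family of smooth plants (Theorem 2, the main result). Three coordinates cannot be replaced by two (Proposition 1).
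3. With a fixed update rate and no regularity bound, exactly the robustly safe states can be guaranteed (Theorem 3). For convex model sets, the common and robust CBF conditions coincide (Corollary 1).
4. Suppose a learner uses noisy state samples and has risk at most $\delta$ on every smooth candidate plant. On every plant with at most half the tolerated error, it then stays in the safe set of a common CBF with probability at least $1-\delta$, however long it collects data (Theorem 4).

The regularity bound of the families in item 2 is finite but may be very large. Our results do not limit what can be learned under one fixed bound, or under an assumption of analyticity.

### D. Notations

- $F,\Theta,U$: prior model, parameter set and input set.
- $M,\lambda$: speed bound and Lipschitz constant of the prior.
- $\mathcal P_\varepsilon$: plants consistent with the prior up to an error $\varepsilon$.
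- $\mathcal X,\mathcal X_\varepsilon$: admissible states, and those with clearance $\varepsilon$.
- $\mathcal S_{\rm com},\mathcal S_{\rm rob}$: states certified by a common or a robust CBF.
- $\|\cdot\|$: Euclidean norm. Smooth means $C^\infty$, and $\operatorname{dist}(x,\emptyset)=\infty$.

## II. Problem Statement

### A. Prior Knowledge and Plants

The designer's knowledge is a family of control-affine models

$$F(x,\theta,u)=\tilde f(x,\theta)+\tilde g(x,\theta)u,\qquad x\in\mathbb R^n,\ \theta\in\Theta,\ u\in U.$$

The following assumption is in force throughout.

**Assumption 1.** The set $U\subset\mathbb R^m$ is compact and convex with nonempty interior. The set $\Theta$ is a compact subset of a Euclidean space, and any two of its points are joined by a smooth path in $\Theta$. The map $F$ is smooth, and there are $M,\lambda\ge1$ such that, on $\mathbb R^n\times\Theta\times U$,

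$$\|F\|\le M-1,\qquad \|F(x,\theta,u)-F(x',\theta',u)\|\le\lambda\big(\|x-x'\|+\|\theta-\theta'\|\big).$$

For $\varepsilon\in(0,1]$, a *plant* $P\in\mathcal P_\varepsilon$ is a pair of Lipschitz maps $\vartheta:\mathbb R^n\to\Theta$ and $d:\mathbb R^n\to\mathbb R^n$ with $\|d\|\le\varepsilon$. Its dynamics are

$$\dot x=F_P(x,u):=F(x,\vartheta(x),u)+d(x).$$

The uncertainty is nonparametric, since $\vartheta$ is an unknown function. For example, a smooth field of confidence ellipsoids for the drift and the input matrix corresponds to taking $\Theta$ to be a ball. Every trajectory has speed at most $M$. We write $L_P$ for the least number $\ge1$ that is a Lipschitz constant of $F_P(\cdot,u)$ for every $u\in U$.

The converse results need one structural condition.

**Assumption 2 (Three unactuated coordinates).** The state splits as $x=(q,v)\in\mathbb R^3\times\mathbb R^{n-3}$, and the $q$-component $F_q(x,\theta)$ of $F$ does not depend on $u$.

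Mechanical systems with force inputs and at least three degrees of freedom have this form, with $q$ consisting of three positions. Note that the error $d$ also acts on the equation for $q$, as slip or wind would.

### B. Learning Controllers

**Definition 1 (Learner).** Fix an initial state $x_0$ and a set $\mathcal Q$ of plants. A *deterministic learner* assigns to each $P\in\mathcal Q$ a measurable input $u_P:[0,\infty)\to U$, with trajectory $x_P$, subject to one requirement. If $P,P'\in\mathcal Q$ coincide on a neighborhood of $x_P([0,t])$, then $u_P=u_{P'}$ almost everywhere on $[0,t]$. A *learner* is a randomly chosen deterministic learner, where the choice is independent of the plant.

A learner may thus use any information about the dynamics at the states it has visited. Measurement noise is part of its random choice. The definition covers adaptive controllers, GP filters with any triggering rule, and optimal dual controllers.

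Let $\mathcal X\subset\mathbb R^n$ be an open set of admissible states, and put $\mathcal X_\varepsilon=\{x:\operatorname{dist}(x,\mathbb R^n\setminus\mathcal X)\ge\varepsilon\}$.

**Problem 1.** Fix a risk tolerance $\delta\in(0,1)$. Find all initial states $x_0$ for which there is an $\varepsilon>0$ with the following property. For every bound $L$, some learner, which may depend on $L$, achieves

$$\mathbb P\{x_P(t)\in\mathcal X_\varepsilon\ \ \forall t\ge0\}\ge1-\delta\qquad\text{for all }P\in\mathcal P_\varepsilon\text{ with }L_P\le L.$$

### C. Common and Robust Barrier Functions

**Definition 2.** Let $B:\mathbb R^n\to\mathbb R$ be 1-Lipschitz with $\{B>0\}\subset\mathcal X$, and let $b,\kappa,\rho>0$. Suppose that at each $x$ with $0<B(x)\le b$ there is a vector $p=p(x)$ with $\|p\|\le1$ and

$$B(x')\ge B(x)+p\cdot(x'-x)-\kappa\|x'-x\|^2\qquad\forall x'.\tag{1}$$

Then $B$ is a *common CBF* if, at all these $x$,

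$$\min_{\theta\in\Theta}\ \max_{u\in U}\ p\cdot F(x,\theta,u)\ge\rho.\tag{2}$$

It is a *robust CBF* if, at all these $x$,

$$\max_{u\in U}\ \min_{\theta\in\Theta}\ p\cdot F(x,\theta,u)\ge\rho.\tag{3}$$

The sets $\mathcal S_{\rm com}$ and $\mathcal S_{\rm rob}$ are the unions of $\{B>0\}$ over all common and all robust CBFs, respectively.

If $B$ has a Lipschitz gradient, (1) holds with $p=\nabla B(x)$. Condition (2) says that each model has a safe input. It is a strict, bounded-input version of [1, Assumption 1], imposed on every candidate model. Condition (3) asks for one input that is safe for all models, so $\mathcal S_{\rm rob}\subset\mathcal S_{\rm com}$.

## III. Safe Online Learning with a Common CBF

Let $B$ be a common CBF and $u_{\rm ref}:\mathbb R^n\to U$ a reference controller. Fix affinely independent inputs $u_0,\dots,u_m\in U$. Let $\Lambda\ge1$ be the largest $\ell_1$-norm of the barycentric coordinates of a point of $U$ with respect to them.

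**Algorithm 1 (Safe online learning without a regularity bound).** Repeat the following cycle.

1. Measure the state $x$. Set $\beta=B(x)$ and $H=\beta/(2M)$. The cycle lasts for time $H$.
2. If $\beta>b$, apply $u_{\rm ref}(x)$ for the whole cycle and skip steps 3 and 4.
3. Apply each $u_i$ for time $\tau=\rho H/(8M(m+1))$ and measure the resulting state increment $\Delta x_i$. Let $\hat\ell$ be the affine function with $\hat\ell(u_i)=p(x)\cdot\Delta x_i/\tau$.
4. For the rest of the cycle, apply the input in $U$ closest to $u_{\rm ref}(x)$ that satisfies $\hat\ell(u)\ge\min\{5\rho/8,\ \max_U\hat\ell\}$.

The program in step 4 is convex and always feasible. A cycle is too short to use up more than half of the barrier value, even if its estimate is wrong. As that value decreases, the cycles shorten until the estimate becomes accurate.

**Theorem 1 (Sufficiency).** Let $B$ be a common CBF with $B(x_0)>0$, and let $\varepsilon\le\min\{1,\rho/4\}$. On every $P\in\mathcal P_\varepsilon$, Algorithm 1 achieves

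$$B(x(t))\ge\frac14\min\Big\{B(x_0),\ b,\ \frac{\rho}{8\Lambda L_P},\ \frac{\rho}{2\kappa M}\Big\}\qquad\forall t\ge0.$$

On each plant, the times between updates are bounded below by a positive constant.

*Proof.* See Appendix A. ∎

## IV. Static Plants That Play Feedback Strategies

### A. A Barrier or an Exit Strategy

Fix $\varepsilon\in(0,1]$ and set

$$a=\frac\varepsilon2,\qquad r=\frac a{8\lambda},\qquad 0<h\le\frac{a^2}{32\lambda M^2},\qquad W=\{w\in\mathbb R^n:\|w\|\le a\}.$$

For a closed set $A$, consider the one-step condition

$$\operatorname{dist}\big(y+h(F(y,\theta,u)+w),\ A\big)\le ah/4.\tag{4}$$

Starting from $S^0_c=S^0_r=\mathcal X_{\varepsilon/2}$, define

$$S_c^{i+1}=\{y\in\mathcal X_{\varepsilon/2}:\ \forall(\theta,w)\in\Theta\times W\ \ \exists u\in U\text{ such that (4) holds with }A=S_c^i\},$$

$$S_r^{i+1}=\{y\in\mathcal X_{\varepsilon/2}:\ \exists u\in U\ \ \forall(\theta,w)\in\Theta\times W,\text{ (4) holds with }A=S_r^i\}.$$

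Let $S_c=\bigcap_iS_c^i$ and $S_r=\bigcap_iS_r^i$.

**Lemma 1.** Both sequences are decreasing sequences of closed sets. If $S_c\ne\emptyset$, then $2r-\operatorname{dist}(\cdot,S_c)$ is a common CBF. If $S_r\ne\emptyset$, then $2r-\operatorname{dist}(\cdot,S_r)$ is a robust CBF.

*Proof.* See Appendix B. ∎

Outside these sets, an opponent who watches the state can force a violation. We now describe such opponents.

**Definition 3 (Strategy and play).** Fix a step $s>0$ and a number of steps $N$, and put $t_k=ks$. A *strategy* assigns a move $(\theta_k,w_k)\in\Theta\times W$ to each sequence of observations $\hat x_0,\dots,\hat x_k\in\mathbb R^n$ with $k<N$.

A path $x(\cdot)$ with input $u(\cdot)$ is a *play of accuracy $\eta$* if there are observations $\hat x_0,\dots,\hat x_N$ such that $\|\hat x_k-x(t_k)\|\le\eta s$ for $k\le N$, and

$$\big\|\hat x_{k+1}-\hat x_k-s\big(F(\hat x_k,\theta_k,\bar u_k)+w_k\big)\big\|\le\eta s\qquad(k<N).\tag{5}$$

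Here $(\theta_k,w_k)$ are the moves of the strategy, and $\bar u_k\in U$ is the mean of $u$ over $[t_k,t_{k+1}]$.

**Lemma 2 (Exit strategies).** Let $0<\eta\le a/32$ and $N_0\ge1$. For every sufficiently small $s$ with $h/s$ an integer, there are strategies with $N_0h/s$ steps that have the following properties.

1. Under the first, every play of accuracy $\eta$ with $\hat x_0\notin S_c^{N_0}$ leaves $\mathcal X_\varepsilon$ by time $N_0h$.
2. Under the second, the same holds for every play of accuracy $\eta$ with $\hat x_0\notin S_r^{N_0}$ whose input is constant on each interval $[ih,(i+1)h)$.

*Proof.* See Appendix C. ∎

### B. The Simulation Lemma

A strategy has memory, reacts to the controller, and may be discontinuous. A plant has none of these features. The next lemma, which is the main technical step, shows that a random plant can nevertheless play any strategy against any learner.

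**Lemma 3 (Simulation).** Let Assumption 2 hold, and let $0<\eta\le a$ and $s\le\eta/(30\lambda M)$. For every $x_0$, every strategy with step $s$, and every $\delta>0$, there is a finite family $(P_\xi)_{\xi\in\Xi}$ of smooth plants in $\mathcal P_\varepsilon$ with the following property. For every deterministic learner and at least a fraction $1-\delta$ of the indices $\xi$, the closed loop on $P_\xi$ is a play of accuracy $\eta$ with $\hat x_0=x_0$.

*Proof.* See Appendix D. ∎

By averaging, any learner run on $P_\xi$, with $\xi$ uniform, produces such a play with probability at least $1-\delta$.

## V. Limits of Safe Online Learning

### A. The Zero–One Law

**Theorem 2 (Main result: safe learning is possible exactly with a common CBF).** Under Assumptions 1 and 2, the following hold.

1. If $x_0\in\mathcal S_{\rm com}$, there is an $\varepsilon>0$ such that one deterministic learner keeps $x(t)\in\mathcal X_\varepsilon$ for all $t\ge0$ on every plant in $\mathcal P_\varepsilon$.
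2. If $x_0\notin\mathcal S_{\rm com}$, then for every $\varepsilon\in(0,1]$ there is a time $T$ with the following property. For every $\delta'>0$ there is a finite family of smooth plants in $\mathcal P_\varepsilon$ such that every learner, run on a uniformly drawn member, leaves $\mathcal X_\varepsilon$ by time $T$ with probability at least $1-\delta'$.

In particular, the solution of Problem 1 is $\mathcal S_{\rm com}$, for every $\delta\in(0,1)$.

*Proof.* For part 1, let $B$ be a common CBF with $B(x_0)>0$, and take $\varepsilon<\min\{1,\rho/4,b,B(x_0)\}$. Then $B-\varepsilon$ is a common CBF, with $b-\varepsilon$ in place of $b$. Since $B$ is 1-Lipschitz and nonpositive outside $\mathcal X$, we have $\{B>\varepsilon\}\subset\mathcal X_\varepsilon$. Apply Theorem 1 to $B-\varepsilon$.

For part 2, Lemma 1 gives $S_c\subset\mathcal S_{\rm com}$. Hence $x_0\notin S_c^{N_0}$ for some $N_0\ge1$. Set $T=N_0h$ and $\eta=a/32$, take $s$ small, and apply Lemma 3 with tolerance $\delta'$ to the first strategy of Lemma 2.

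Finally, take $\delta'<1-\delta$ in part 2, and let $L$ be the largest $L_P$ in the family. Every learner then has risk greater than $\delta$ on some member, so $x_0$ does not solve Problem 1. ∎

**Remark 1 (What the learner may know).** In part 2, the learner is chosen after the family. It may therefore know the exact prior distribution of the plant and bounds on all its derivatives. On the ball that the state can reach by time $T$, smooth functions belong to the RKHS of every Matérn kernel, since these are Sobolev spaces [19]. The answer to Problem 1 thus cannot be enlarged by giving the learner valid Matérn norm bounds on bounded sets.

**Remark 2 (Computation).** The proof of part 2 uses only that $x_0\notin S_c$. Together with part 1, this shows that $\mathcal S_{\rm com}$ is the union of the sets $S_c$ over $\varepsilon$. The recursion for $S_c$ is a time discretization of a discriminating kernel [10]. The safely learnable set can therefore be obtained from a reachability computation in the original state space, with no belief state.

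### B. Fixed Update Rates and Convex Priors

In a simulation in [1], time-triggered data collection fails where event-triggered collection succeeds. The next theorem identifies what a fixed rate can guarantee when it cannot be tuned to a regularity bound. A learner has *period* $\Delta$ if its input is always constant on each interval $[k\Delta,(k+1)\Delta)$.

**Theorem 3 (Fixed update rates).** Under Assumptions 1 and 2, the following hold.

1. If $x_0\in\mathcal S_{\rm rob}$, there are $\varepsilon,\Delta>0$ such that a memoryless feedback of period $\Delta$ keeps $x(t)\in\mathcal X_\varepsilon$ for all $t\ge0$ on every plant in $\mathcal P_\varepsilon$.
2. If $x_0\notin\mathcal S_{\rm rob}$, then for all $\varepsilon\in(0,1]$ and $\Delta,\delta'>0$ there is a finite family of smooth plants in $\mathcal P_\varepsilon$ such that every learner of period $\Delta$, run on a uniformly drawn member, leaves $\mathcal X_\varepsilon$ with probability at least $1-\delta'$.

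*Proof.* For part 1, take a robust CBF that is positive at $x_0$, shift it by $\varepsilon$ as in Theorem 2, and call the result $B$. Choose $\Delta$ with $M\Delta\le b$ and $(\lambda M+\kappa M^2)\Delta\le3\rho/4$.

At a sample $x$ with $B(x)>b$, every input keeps $B>0$ for one period. If $0<B(x)\le b$, hold an input that attains the maximum in (3). Then $p\cdot\dot x\ge3\rho/4-\lambda M\Delta$ during the period, so by (1) the barrier never falls below $B(x)$.

For part 2, choose $h$ so that $\Delta/h$ is an integer. By Lemma 1, $x_0\notin S_r^{N_0}$ for some $N_0\ge1$. Apply Lemma 3 to the second strategy of Lemma 2. ∎

In this setting, the benefit of online learning is exactly the exchange of the maximum and the minimum between (3) and (2). For convex priors, the exchange makes no difference.

**Corollary 1 (Convex priors).** Suppose that $\{(\tilde f(x,\theta),\tilde g(x,\theta)):\theta\in\Theta\}$ is convex for every $x$. Then every common CBF is robust. Under Assumption 2, every initial state that solves Problem 1 can then be kept safe by a feedback that does not learn.

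*Proof.* The function $p\cdot(f+gu)$ is affine in $(f,g)$ and in $u$, and both range over compact convex sets. By von Neumann's minimax theorem, the left-hand sides of (2) and (3) are equal. Apply Theorems 2 and 3. ∎

For ellipsoidal priors, (3) is the feasibility of a second-order cone constraint of the kind used in [1].

### C. Can Data Enlarge the Safe Set?

Theorem 2 concerns the initial state. One might still hope that a learner which finds its plant to be benign can later move beyond $\mathcal S_{\rm com}$. We show that this requires trusting some restriction on the plant.

A *noisy sampled learner* chooses its input and its next sampling time using only independent randomization and its past samples. Each sample is the current state plus noise. The noise vectors are independent and have a common density on $\mathbb R^n$. On each plant, almost surely, the learner takes finitely many samples in bounded time.

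**Theorem 4 (No expansion without a regularity bound).** Let Assumptions 1 and 2 hold, and let $\delta<1$. Suppose that a noisy sampled learner remains in $\mathcal X_\varepsilon$ forever with probability at least $1-\delta$ on every smooth plant in $\mathcal P_\varepsilon$. Then $S_c\ne\emptyset$, and the common CBF $B=2r-\operatorname{dist}(\cdot,S_c)$ satisfies

$$\mathbb P\{B(x_P(t))>0\ \ \forall t\ge0\}\ge1-\delta\qquad\text{for every }P\in\mathcal P_{\varepsilon/2}.$$

*Proof.* See Appendix E. ∎

The function $B$ is determined before any data are collected, and it is the same for all such learners.

## VI. Examples

### A. A Safe Direction That Rotates

Let $\Theta$ be the unit circle, $U$ the unit disc, and

$$\dot q=0,\qquad \dot v=-\tfrac12+\theta\cdot u,\qquad \mathcal X=\{v>0\}.$$

The function $B=v$ is a common CBF with $\rho=1/2$, so $\mathcal S_{\rm com}=\mathcal X$.

Since $\Theta=-\Theta$, a robust CBF would also be a CBF for the single model $\dot q=0$, $\dot v=-1/2$. By Theorem 1, it is then nowhere positive, so $\mathcal S_{\rm rob}=\emptyset$. Here learning secures every admissible state, while no fixed rate secures any. The useful prior knowledge is that the input gain does not vanish. This is a nonconvex condition, like the relative degree assumption in [1].

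### B. Every Plant Can Be Kept Safe, but No Learner Succeeds

Let $\Theta$ be a single point and $U=[-1,1]$. Let $\psi$ be a nonzero smooth function supported in $[0,1]$ with $0\le\psi\le1/4$. Consider

$$\dot q=(1,0,0),\qquad \dot v=\tanh v+\psi(q_1)u,\qquad \mathcal X=\{|v|<1\},\qquad x_0=0.$$

Let $\varepsilon$ be small and $P\in\mathcal P_\varepsilon$. By comparison with $d=0$, the constant inputs $1$ and $-1$ drive $v$ out of $(-1/2,1/2)$ through opposite ends. Exits are transversal because $\tanh(1/2)>1/4+\varepsilon$. The constant inputs that exit through the two ends therefore form disjoint, nonempty, relatively open subsets of $U$. Since $U$ is connected, some constant input keeps $|v|<1/2$ forever.

Nevertheless, $x_0\notin\mathcal S_{\rm com}$. Otherwise, Theorem 1 with $d=0$ would lead to a state with $q_1=2$ and $B>0$. From there the input has no effect, and a small constant $d$ pushing $v$ away from zero forces an exit. This contradicts Theorem 1. The failure in Theorem 2 is thus caused by a lack of information, although no individual plant is hopeless.

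### C. Two Unactuated Coordinates Are Not Enough

Let $q\in\mathbb R^2$, $v\in\mathbb R^m$ and $\Theta=[-1,1]$, and let $U$ be the unit ball. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Consider

$$\dot q=(1+\alpha)(\cos\alpha,\sin\alpha),\qquad \alpha=2\pi\psi(q_1+\theta),\qquad \dot v=u,$$

with $\mathcal X=\{q_1<3\}$ and $x_0=((-2,0),0)$.

**Proposition 1.** For this system, $x_0\notin\mathcal S_{\rm com}$, but one deterministic learner remains in $\mathcal X_{1/2}$ forever on every plant in $\mathcal P_{1/2}$.

*Proof.* See Appendix F. ∎

The reason is topological. A static plant must turn the heading through a full circle to carry the state across the strip $|q_1|\le2$, and a planar trajectory cannot do so without crossing itself.

## VII. Conclusion

For systems with three unactuated coordinates and a compact, smoothly connected prior, we have characterized the initial states from which safety can be guaranteed for every regularity bound and with some tolerance to model error. They are exactly the states certified by a common CBF. The barrier assumption behind learning-based safety filters therefore loses nothing, provided that nonsmooth barriers are allowed. Guarantees beyond those of robust control must come from nonconvex prior knowledge or from further restrictions on the plant, such as a fixed regularity bound.

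Two questions remain. Our construction perturbs the equations of the unactuated coordinates, so it does not cover guarantees that rely on exactly known kinematics. We also do not quantify how much a particular regularity bound can enlarge the safe set.

## Appendix: Proofs and Intermediate Results

### A. Proof of Theorem 1

Write $L=L_P$ and $\beta_*=\min\{b,\ \rho/(8\Lambda L),\ \rho/(2\kappa M)\}$. Consider a cycle that starts at $x$ with $B(x)=\beta>0$. The state moves by at most $MH=\beta/2$, so $B\ge\beta/2$ throughout the cycle. If $\beta\le b$, then (2) gives $\rho\le M$, so the probes last for at most $H/8$.

Suppose that $\beta\le\beta_*$, and let $\ell(u)=p\cdot F_P(x,u)$. By (2), $\max_U\ell\ge3\rho/4$. During the cycle,

$$|p\cdot\dot x(t)-\ell(u(t))|\le L\beta/2\le\rho/(16\Lambda).$$

Hence $|\hat\ell-\ell|\le\rho/16$ on $U$, and $\max_U\hat\ell>5\rho/8$. The input of step 4 therefore gives

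$$p\cdot\dot x\ge5\rho/8-\rho/16-\rho/16=\rho/2.$$

The probes decrease $p\cdot x(t)$ by at most $M(m+1)\tau=\rho H/8$. Also, $\kappa\beta^2/4=\kappa\beta MH/2\le\rho H/4$. By (1), the change of $B$ over the cycle is at least

$$\tfrac7{16}\rho H-\tfrac18\rho H-\tfrac14\rho H>0.$$

By induction, every cycle starts with $\beta\ge\frac12\min\{B(x_0),\beta_*\}$. This bounds $H$ and $\tau$ from below, so the cycles cover $[0,\infty)$. The stated bound follows from $B\ge\beta/2$ within each cycle. ∎

### B. Proof of Lemma 1

The argument is the same for both recursions, so we drop the subscript. Each recursion is monotone in $A$, and it preserves closedness because $U$ is compact. Since $S^1\subset S^0$, the sets decrease.

For $y\in S$, the inputs that satisfy the required condition with $A=S^i$ form nested nonempty compact sets. Moreover, $\operatorname{dist}(z,S^i)\uparrow\operatorname{dist}(z,S)$ for each $z$. Thus every $y\in S$ satisfies the defining condition with $A=S$.

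Let $B=2r-\operatorname{dist}(\cdot,S)$ and $b=r$. Since $2r<\varepsilon/2$, we have $\{B>0\}\subset\mathcal X$. If $0<B(x)\le b$, then $D:=\operatorname{dist}(x,S)\in[r,2r)$. Let $y\in S$ be a nearest point and $p=(y-x)/D$. For every vector $z$, concavity of the square root gives

$$\|y-x+z\|\le D+p\cdot z+\|z\|^2/(2r).\tag{6}$$

Taking $z=x-x'$ proves (1) with $\kappa=1/(2r)$.

Now let $w=-ap$, and suppose that $(y,\theta,w,u)$ satisfies (4) with $A=S$. With $z=h(F(y,\theta,u)+w)$, we have $D\le\|y-x+z\|+ah/4$. By (6),

$$p\cdot F(y,\theta,u)\ge a-\frac a4-\frac{hM^2}{2r}\ge\frac a2.$$

It follows that $p\cdot F(x,\theta,u)\ge a/2-2\lambda r=a/4$. In the first recursion, such a $u$ exists for each $\theta$, which gives (2). In the second, one $u$ serves every $\theta$, which gives (3). ∎

### C. Proof of Lemma 2

Group the steps into blocks of duration $h$. Let $y$ and $y'$ be the observations at the start and the end of a block, and let $\bar u$ be its mean input. By (5), consecutive observations differ by at most $Ms$, so those in the block lie within $Mh$ of $y$. If one move $(\theta,w)$ is used in all but a fraction $\phi$ of the steps, summing (5) gives

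$$\|y'-y-h(F(y,\theta,\bar u)+w)\|\le h(\eta+\lambda Mh+2M\phi)\le h\Big(\frac a{16}+2M\phi\Big).\tag{7}$$

It suffices to ensure that $y\in S^i\setminus S^{i+1}$ implies $y'\notin S^i$. Within $N_0$ blocks, an observation then lies outside $\mathcal X_{\varepsilon/2}$. Since $\eta s\le\varepsilon/2$, the state at that time lies outside $\mathcal X_\varepsilon$. Moves not specified below are arbitrary.

*First strategy.* If $y\in S_c^i\setminus S_c^{i+1}$, some $(\theta,w)$ violates (4), with $A=S_c^i$, for every $u$. Play it for the whole block. By (7) with $\phi=0$, we get $y'\notin S_c^i$.

*Second strategy.* The input in the block is a constant $u$, which the strategy first estimates. Let $\Theta_0\subset\Theta$ be a finite $a/(64\lambda)$-net. Begin the block by playing $(\theta',0)$ for one step for each $\theta'\in\Theta_0$. For small $s$, the fraction $\phi$ of these steps satisfies $2M\phi\le a/32$.

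By (5), each observed difference quotient is within $a/16$ of $F(y,\theta',u)$. Choose any $\hat u\in U$ that fits all these quotients to within $a/16$. Then, for every $\theta\in\Theta$,

$$\|F(y,\theta,\hat u)-F(y,\theta,u)\|\le a/8+a/32.$$

If $y\in S_r^i\setminus S_r^{i+1}$, some $(\theta,w)$ violates (4) for $\hat u$, with $A=S_r^i$. Play it for the rest of the block. By (7), the distance from $y'$ to $y+h(F(y,\theta,\hat u)+w)$ is at most

$$h\,(a/16+a/32+a/8+a/32)=ah/4.$$

Hence $y'\notin S_r^i$. ∎

### D. Proof of Lemma 3

Put $\iota=\eta/10$, so that $3\lambda Ms\le\iota$. Write $x_0=(q_0,v_0)$. A subscript $q$ denotes the $q$-component of a vector.

**Step 1: Quantization.** Choose $\zeta>0$ with $2\zeta\sqrt n\le\iota s$ and an integer $R\ge Nn/\delta$. Let

$$\Xi=\{0,1/R,\dots,(R-1)/R\}^{N-1}.$$

At time $t_k$, for $1\le k<N$, the plant will read which of the shifted cells

$$C_j(\xi_k)=\zeta\big(j+\xi_k\mathbf 1+[0,1)^{n-3}\big),\qquad j\in\mathbb Z^{n-3},$$

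contains $v$. Every point of $C_j(\xi_k)$ lies within $\iota s$ of $\zeta j$, whatever the shift. Only indices in the finite set $J=\{j:\|\zeta j-v_0\|\le MNs+\iota s\}$ can occur.

Fix $\theta_*\in\Theta$. Fix also a smooth $s$-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes near the times $t_k$ and equals $1$ outside a fraction $\iota/(2M)$ of each period.

**Step 2: Embedding the decision tree.** The nodes are the words $\nu=(j_1,\dots,j_k)\in J^k$ with $0\le k<N$. We treat them one at a time, parents before children. Each node of length $k$ receives a polygonal edge in $\mathbb R^3$, parametrized by $[t_k,t_{k+1}]$.

The edge of the root starts at $q_0$, and its observation is $\hat x_\emptyset=x_0$. Any other edge starts at the endpoint $q_\nu$ of its parent's edge, and its observation is $\hat x_\nu=(q_\nu,\zeta j_k)$. Let $(\theta_\nu,w_\nu)$ be the strategy's response to the observations on the path from the root to $\nu$. Choose a smooth path $c_\nu:[0,1]\to\Theta$ from $\theta_*$ to $\theta_\nu$, and define the target velocity

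$$e_\nu(t)=F_q\big(\hat x_\nu,c_\nu(\chi(t))\big)+\chi(t)\,w_{\nu,q}.$$

Divide $[t_k,t_{k+1}]$ into intervals on which $e_\nu$ varies by at most $\iota/4$. On each closed interval, add a straight segment whose velocity is within $\iota/2$ of $e_\nu$ throughout. The admissible velocities include an open ball.

For each segment placed earlier, there is a plane that contains both that segment and the current starting point. Choose a nonzero admissible velocity parallel to none of these finitely many planes, which is possible in $\mathbb R^3$. The new segment then meets earlier ones only at its starting point, and it is parallel to none of them.

We obtain an embedded polygonal tree that does not depend on $\xi$. A vertex reached at time $t_k$, with $1\le k<N$, is called a *junction of level $k$*.

**Step 3: Rounding the corners.** Choose $\sigma\in(0,s/2)$ such that:

- $2M\sigma\le\zeta/(4R)$;
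- $\chi$ vanishes within time $\sigma$ of each $t_k$;
- each $e_\nu$ varies by at most $\iota/2$ over time $\sigma$.

Then choose $\varrho\in(0,\iota s]$ so small that the closed balls of radius $2\varrho$ about the vertices are disjoint. We also require that each ball meet only the segments incident to its center, and only at times less than $\sigma$ from the time of that vertex.

At a vertex with incoming velocity $e$, consider each outgoing velocity $e'$. On a short symmetric time window, replace the jump by $(1-\mu(t))e+\mu(t)e'$, where $\mu$ is a smooth transition from $0$ to $1$ with mean $1/2$. The path is unchanged outside the window. Take the window so short that its times are less than $\sigma$ from the vertex time and the modified piece lies in the open ball of radius $\varrho$.

Since $e$ and $e'$ are linearly independent, some linear functional is positive on both. The rounded path is therefore regular and injective inside the ball. Each word of length $N-1$ now determines a smooth embedded arc $\gamma:[0,t_N]\to\mathbb R^3$, which we call a *track*. Outside the open $\varrho$-balls about the junctions, the union of the tracks is a finite disjoint union of parametrized arcs.

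On the edge of $\nu$ and outside the junction windows,

$$\|\dot\gamma(t)-e_\nu(t)\|\le\iota.\tag{8}$$

In a junction window, $\dot\gamma(t)$ is within $\iota$ of a convex combination of $F_q(\hat x_\nu,\theta_*)$ and $F_q(\hat x_{\nu'},\theta_*)$, where $\nu$ and $\nu'$ are the parent and the child. In all cases, $\|\dot\gamma\|\le M-1+a+\iota\le M$.

**Step 4: The plants.** We use the fact that a smooth function on a compact embedded arc extends smoothly to $\mathbb R^3$, with support in any prescribed neighborhood of the arc.

For each node $\nu$, choose a smooth $\chi_\nu:\mathbb R^3\to[0,1]$ that equals $\chi(t)$ at the point $\gamma(t)$ of its edge and vanishes at all other points of the tracks. Thin tubular neighborhoods give these functions disjoint compact supports. Set

$$\vartheta(q)=\begin{cases}c_\nu(\chi_\nu(q)),&q\in\operatorname{supp}\chi_\nu,\\ \theta_*,&\text{otherwise,}\end{cases}\qquad\qquad w(q)=\sum_\nu\chi_\nu(q)w_\nu.$$

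Both maps are smooth, and $\|w\|\le a$. Next choose the following smooth, compactly supported objects.

- A vector field $V_0$ on $\mathbb R^3$ that equals the track velocity at all track points outside the open $\varrho$-balls about the junctions.
- For each junction $y$ and each $j\in J$, a vector field $V_{y,j}$. In the $2\varrho$-ball about $y$, it equals the velocity along the tracks that leave $y$ with the letter $j$.
- For each junction $y$, a cutoff $\psi_y$ that equals $1$ on the closed $\varrho$-ball about $y$ and is supported in the open $2\varrho$-ball.
- Cutoffs $\varphi_j(\cdot\,;\xi_k)$ supported in the interior of $C_j(\xi_k)$. They equal $1$ at the points of that cell whose distance from its boundary is at least $\zeta/(4R)$.

With $k(y)$ the level of $y$, put

$$V_\xi(q,v)=\Big(1-\sum_y\psi_y(q)\Big)V_0(q)+\sum_y\psi_y(q)\sum_{j\in J}\varphi_j(v;\xi_{k(y)})\,V_{y,j}(q).$$

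Let $\operatorname{sat}:\mathbb R^3\to\mathbb R^3$ be smooth and Lipschitz, bounded by $3\iota$, and equal to the identity on the closed ball of radius $2\iota$. Define $P_\xi=(\vartheta,d_\xi)$ by

$$d_\xi(x)=w(q)+\Big(\operatorname{sat}\big(V_\xi(x)-F_q(x,\vartheta(q))-w_q(q)\big),\ 0\Big).\tag{9}$$

This plant is smooth and Lipschitz, and $\|d_\xi\|\le a+3\iota\le\varepsilon$. By Assumption 2, its equation for $q$ does not involve $u$. Wherever the argument of $\operatorname{sat}$ has norm at most $2\iota$, that equation reads $\dot q=V_\xi(q,v)$.

**Step 5: The state follows a track.** Fix a deterministic learner, and let $(q(t),v(t))$ be its trajectory on $P_\xi$. For $1\le k<N$, let $C_{j_k}(\xi_k)$ be the cell that contains $v(t_k-\sigma)$. Call level $k$ *clean* if that point is at distance at least $\zeta/(2R)$ from the boundary of the cell. In that case, the choice of $\sigma$ gives

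$$\varphi_{j_k}(v(t);\xi_k)=1\quad\text{for }|t-t_k|\le\sigma,\tag{10}$$

and all other cutoffs of that level vanish at these points.

Let $1\le k\le N$, and suppose that levels $1,\dots,k-1$ are clean. Let $\gamma$ be a track whose word begins with $j_1,\dots,j_{k-1}$. We claim that $q(t)=\gamma(t)$ on $[0,t_k-\sigma]$, and on $[0,t_N]$ if $k=N$.

On this interval, put $\tilde x(t)=(\gamma(t),v(t))$. By (10) and the construction of $V_\xi$, we have $V_\xi(\tilde x(t))=\dot\gamma(t)$. For a node $\nu$ of length $i<k$ on the track, $\|\tilde x(t_i)-\hat x_\nu\|\le2\iota s$. Since $\tilde x$ has speed at most $\sqrt2M$,

$$\|\tilde x(t)-\hat x_\nu\|\le3Ms\quad\text{whenever }|t-t_i|\le s+\sigma.\tag{11}$$

Combine (11) and $3\lambda Ms\le\iota$ with (8), or with its junction version. It follows that the argument of $\operatorname{sat}$ in (9) has norm at most $2\iota$ at $\tilde x(t)$. Thus $\gamma(\cdot)$ and $q(\cdot)$ solve the same Lipschitz differential equation, driven by $v(\cdot)$, from the same initial point. This proves the claim.

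**Step 6: Most plants are clean at all levels.** Suppose that levels $1,\dots,k-1$ are clean for $\xi$, where $k<N$. By Step 5, up to time $t_k-\sigma$ the path $q(t)$ avoids the closed $2\varrho$-balls about the junctions of level $k$. Changing $\xi_k$ alters the plant only at states whose $q$-component lies in these balls. By Definition 1, the input and the trajectory up to time $t_k-\sigma$ are therefore the same for all $R$ values of $\xi_k$.

Each coordinate of $v(t_k-\sigma)/\zeta$ is at distance less than $1/(2R)$ from at most one point of $\frac1R\mathbb Z$. Hence at most $n-3$ values of $\xi_k$ make level $k$ unclean. Summing over the first unclean level, all levels are clean for at least a fraction $1-Nn/R\ge1-\delta$ of the indices.

**Step 7: A clean trajectory is a play.** Suppose that all levels are clean. Let $\hat x_0,\dots,\hat x_{N-1}$ be the observations of the nodes on the track, and let $\hat x_N=x(t_N)$. Each observation is within $2\iota s$ of the corresponding state.

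At almost all times in $[t_k,t_{k+1}]$ with $\chi(t)=1$, (9) and (11) give

$$\|\dot x-F(\hat x_k,\theta_k,u(t))-w_k\|\le3\iota.$$

The remaining times have total length at most $\iota s/(2M)$, and there the same quantity is at most $2M$. Integrate over the step and add the two observation errors. The left-hand side of (5) is then at most $(3+1+4)\iota s\le\eta s$. ∎

### E. Proof of Theorem 4

If $x_0\notin S_c$, Lemmas 2 and 3 give a smooth plant on which the risk exceeds $\delta$. Thus $x_0\in S_c$.

Fix $P^*=(\vartheta^*,d^*)\in\mathcal P_{\varepsilon/2}$ and write $L=L_{P^*}$. Let $T$ be a multiple of $h$ and $I$ a positive integer. Let $E$ be the event that the run on $P^*$ takes at most $I$ samples in $[0,T]$ and reaches distance $2r$ from $S_c$ in that interval. It suffices to prove $\mathbb P(E)\le\delta$, since we can then let $I\to\infty$ and $T\to\infty$.

*The strategy.* The compact set

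$$Z=\{y:\|y-x_0\|\le MT,\ \operatorname{dist}(y,S_c)\ge r\}$$

is disjoint from $S_c$, and hence from some $S_c^{N_0}$. Take $\eta$ and $s$ small enough for Lemmas 2 and 3, and consider the following strategy on $[0,T+N_0h]$. It plays $(\vartheta^*(\hat x_k),d^*(\hat x_k))$ until the first time $t_k\le T$ at which $\hat x_k\in Z$. It then switches to the first strategy of Lemma 2. Every play in which the switch occurs leaves $\mathcal X_\varepsilon$.

In a play with no switch, (5) is a perturbed Euler scheme for $P^*$. Let $x^*$ be the trajectory of $P^*$ under the same input. For $t\le T$ with $t\in[t_k,t_{k+1})$, the discrete Gronwall inequality shows that both $x(t)$ and $\hat x_k$ lie within

$$\omega:=Te^{LT}(\eta+LMs)+3Ms$$

of $x^*(t)$. We take $\eta$ and $s$ so small that $\omega\le r$.

*The coupling.* Let $(P_\xi)$ be the family given by Lemma 3 for this strategy, with tolerance $\delta'$. Let $\pi(\omega)$ be the largest total variation distance between the noise distribution and its translate by a vector of norm at most $\omega$. Since the noise has a density, $\pi(\omega)\to0$ as $\omega\to0$.

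For each $\xi$, run the learner on $P^*$ and on $P_\xi$ with the same internal randomization. Couple each pair of samples maximally as long as all earlier pairs agree. Until the first disagreement, the two runs use the same inputs and sampling times. Let $G$ be the event that the first disagreement occurs among the first $I$ samples, at a time when the two states are within $\omega$ of each other. Then $\mathbb P(G)\le I\pi(\omega)$.

Suppose that $E$ occurs, $G$ does not, and the run on $P_\xi$ is a play. If there were no switch, the states would stay within $\omega$ for as long as the inputs agree, so no disagreement could occur in $[0,T]$. By $E$, some observation $\hat x_k$ with $t_k\le T$ would then lie in $Z$, which is a contradiction. So the switch occurs, and the run on $P_\xi$ leaves $\mathcal X_\varepsilon$.

Each $P_\xi$ is smooth, so averaging over $\xi$ gives

$$\delta\ge\mathbb P(E)-I\pi(\omega)-\delta'.$$

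Letting $\eta,s,\delta'\to0$ completes the proof. ∎

### F. Proof of Proposition 1

Suppose that a common CBF has $B(x_0)>0$. Apply Theorem 1, which does not use Assumption 2, to the plant $\vartheta\equiv-1$, $d=0$. Here $\alpha=0$ while $q_1\le0$, so the state reaches $q_1=0$ with $B>0$. From that state, apply Theorem 1 to $\vartheta\equiv1$, $d=0$. Now $\alpha=2\pi$, so the state reaches $q_1=3$ with $B>0$. This is a contradiction.

Next consider the feedback $u=-d_v(x)$, where $d_v$ is the $v$-component of $d$. It uses the plant only at the current state, so it defines a learner, and it keeps $v\equiv0$. Then $q$ solves an autonomous Lipschitz equation in the plane. Since $\|d\|\le1/2$, its velocity is nonzero and points within an angle $\pi/6$ of the direction $\alpha(t)$.

Suppose that $q_1$ first reaches $2$ at time $T$. Then $\alpha(0)=0$ and $\alpha(T)=2\pi$. Because $\dot q_1>0$ whenever $q_1\le-2$, we have $-2<q_1<2$ on $(0,T)$. The arc is injective, since $q(t)=q(t')$ with $t'<t$ would imply $q(t-t')=q(0)$.

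We now use Hopf's secant argument [20]. On the triangle $0\le t'\le t\le T$, the direction of $q(t)-q(t')$ extends continuously to the diagonal as the direction of $\dot q(t)$. It therefore has a continuous angle $\Phi(t',t)$ with $|\Phi(0,0)|\le\pi/6$.

On the sides $t'=0$ and $t=T$, this direction has a positive first component, so $|\Phi(T,T)|<\pi/2$. On the diagonal, continuity gives $|\Phi(t,t)-\alpha(t)|\le\pi/6$, so $\Phi(T,T)\ge11\pi/6$. This contradiction shows that $q_1<2$ forever. ∎
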